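# Conjugacy and Exact Posterior Inference in Bayesian Graphical Models for Functional Data of Infinite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyper-inverse-Wishart process is a prior for the covariance of random functions that are Markov over a decomposable graph. Its conjugacy has been established for scale kernels of finite rank, which confine the functions to a fixed finite-dimensional space. We prove conjugacy for every trace class scale and all positive real degrees of freedom. We also give a necessary and sufficient condition for the strong hyper Markov property. This property, on which the finite-rank proof rests, generally fails at infinite rank. We then compute the untruncated posterior over graphs and find that, for a block diagonal scale with blocks of infinite rank, it learns only the connected components. Finally, we construct a graded prior that has infinite rank, is strong hyper Markov and conjugate, and does learn the graph. For this prior we obtain sharp conditions for convergence of the Bayes factors and for consistent graph selection.

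## 1. Introduction

A graphical model records which variables remain dependent once the others are known. For random vectors and decomposable graphs, the Bayesian theory is due to Dawid and Lauritzen (1993). Their hyper-inverse-Wishart (HIW) prior is strong hyper Markov, which allows the posterior and the marginal likelihood to be computed one clique at a time. Giudici and Green (1999) used these formulas to search over graphs, Roverato (2002) extended the prior to non-decomposable graphs, and Niu, Pati and Mallick (2021) proved consistency of graph selection.

Several frequentist methods allow each node to carry a random function. Qiao, Guo and James (2019) truncate a basis expansion. Zapata, Oh and Petersen (2022) assume partial separability, under which coefficients at different levels of the expansion are uncorrelated. Waghmare, Masak and Panaretos (2023) work directly with Hilbert–Schmidt cross-correlation operators. On the Bayesian side, Zhang et al. (2021) place shrinkage priors on finitely many coefficients.

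An infinite-dimensional Bayesian theory was set up by Zhu, Strawn and Dunson (2016), henceforth ZSD, who introduced the hyper-inverse-Wishart process (HIWP). Their conjugacy theorem (Theorem 2 of the arXiv version) is deduced from the strong hyper Markov property (their Proposition 2). Both results assume a scale kernel of finite rank, so the data must lie in a fixed finite-dimensional space. The underlying construction uses an integer number of degrees of freedom $\delta>4$. ZSD ask whether the graph can be inferred without truncation, and they suggest an extension to non-decomposable graphs.

In this paper we remove the restrictions on the rank and on $\delta$ from the conjugacy theorem (Theorem 1). We determine exactly when the strong hyper Markov property holds (Theorem 2), which shows that the earlier proof cannot be extended. When every node has infinite rank, we identify the prior and the exact graph posterior (Theorem 3). For diagonal scales we also find the limit of the truncated priors on every graph, decomposable or not (Proposition 1). These results reveal a degeneracy, which we remove by letting the degrees of freedom grow along the expansion (Proposition 2 and Theorem 4).

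For a single clique the ingredients are classical. Dawid (1981) constructed infinite inverse-Wishart and matrix-$t$ arrays, which were later used by Shah, Wilson and Ghahramani (2014). Dawid (1988) observed that this prior makes a response perfectly predictable from infinitely many regressors. Conjugacy for one clique follows from a projective limit argument of the kind studied by Orbanz (2010). That argument does not cover general graphs, because truncating a separator destroys conditional independence. Theorem 3 has an analogue in Heinz (2009), where certain hyper Dirichlet processes are ordinary Dirichlet processes with a Markov base measure. We are not aware of earlier versions of Theorems 1–4 at infinite rank on general decomposable graphs.

## 2. Hyper-Inverse-Wishart Processes of Arbitrary Rank

### 2.1 Review of Decomposable Graphs and Inverse-Wishart Laws

Let $G$ be a decomposable graph on $V=\{1,\dots,p\}$, with a perfect sequence of cliques $C_1,\dots,C_m$. Put $H_i=C_1\cup\dots\cup C_i$ and $S_i=C_i\cap H_{i-1}$. The graph may be disconnected, so separators may be empty. A *decomposition* is a pair $(A,B)$ with $A\cup B=V$ such that $A\cap B$ is complete and separates $A\setminus B$ from $B\setminus A$. As in Dawid and Lauritzen (1993), $B=V$ is allowed.

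Given consistent laws for variables $\xi_C$ attached to the cliques, their *Markov combination* is the joint law with these marginals under which
$$\xi_{C_i}\perp(\xi_{C_1},\dots,\xi_{C_{i-1}})\mid \xi_{S_i},\qquad i=2,\dots,m.$$
It exists, is unique, and does not depend on the perfect sequence. For each decomposition $(A,B)$ we have $\xi_A\perp\xi_B\mid\xi_{A\cap B}$, and $\xi_B$ follows the Markov combination over the induced graph $G_B$. See Dawid and Lauritzen (1993, Sections 2–3), and ZSD (Lemma 1 and Proposition 1) for processes.

For $\delta>0$, write $\Sigma\sim\mathrm{IW}(\delta,I_d)$ if $\Sigma^{-1}$ is Wishart with $\delta+d-1$ degrees of freedom and identity scale. For a possibly singular $U=LL^T$, let $\mathrm{IW}(\delta,U)$ be the law of $L\Sigma L^T$. It depends only on $\delta$ and $U$. We use four standard facts (Dawid 1981; Dawid and Lauritzen 1993, Section 7). In them, $\Sigma\sim\mathrm{IW}(\delta,U)$ and, given $\Sigma$, the matrix $X$ has $n$ independent $N(0,\Sigma)$ rows.

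- **(W1)** For any matrix $L$, $L\Sigma L^T\sim\mathrm{IW}(\delta,LUL^T)$.
- **(W2)** Let $U=I$ and let $\Sigma_{11}$ be the leading $r\times r$ block. Its Schur complement $\Gamma$ is $\mathrm{IW}(\delta+r,I)$. Given $\Gamma$, the columns of $\Sigma_{21}\Sigma_{11}^{-1}$ are independent $N(0,\Gamma)$. These two matrices are jointly independent of $\Sigma_{11}$.
- **(W3)** $\Sigma\mid X\sim\mathrm{IW}(\delta+n,U+X^TX)$.
- **(W4)** $X$ has the law of $\Psi^{1/2}Z$, where $\Psi\sim\mathrm{IW}(\delta,I_n)$ is independent of $Z$ and the rows of $Z$ are independent $N(0,U)$.

A *kernel* on a countable set is a symmetric positive semidefinite array. Its rank is the supremum of the ranks of its finite principal submatrices. By (W1) and Kolmogorov's theorem, each kernel $U$ defines a law $\mathrm{IWP}(\delta,U)$ on kernels whose finite principal submatrices are inverse-Wishart. We write $\mathrm{MT}_n(\delta,U)$ for the law of $\Psi^{1/2}Z$ in (W4), which makes sense for any kernel.

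Suppose that the restriction $U_J$ to an index set $J$ has infinite rank. Gram–Schmidt gives finitely supported vectors $a_1,a_2,\dots$ on $J$ with $a_k^TU_Ja_l=1\{k=l\}$. For an array $X$ with $n$ rows, define
$$\psi_J(X_J)=\lim_{M\to\infty}\frac1M\sum_{l=1}^M(X_Ja_l)(X_Ja_l)^T$$
where the limit exists. The next lemma collects the single-clique facts in the form we need.

*Lemma 1.* Let $Q\sim\mathrm{IWP}(\delta,U)$ and, given $Q$, let $X$ have $n$ independent $N(0,Q)$ rows.

(a) $X\sim\mathrm{MT}_n(\delta,U)$.

(b) $Q\mid X\sim\mathrm{IWP}(\delta+n,U+X^TX)$. In particular, $Q_J\perp X\mid X_J$ for every $J$.

(c) If $\operatorname{tr}U<\infty$, then $\operatorname{tr}Q<\infty$ almost surely. Otherwise $\operatorname{tr}Q=\infty$ almost surely.

(d) If $U_J$ has infinite rank, then $\psi_J(\Psi^{1/2}Z_J)=\Psi$ almost surely. Moreover, for almost every $Q$, each coordinate of $x\sim N(0,Q)$ has zero conditional variance given $x_J$.

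### 2.2 Conjugacy without a Rank Condition

We identify random functions $f_j\in L^2(T_j)$, $j\in V$, with their coefficients $c=(c_{jk})$ in fixed orthonormal bases. The mean is known and is taken to be zero. Kernels are now indexed by $V\times\mathbb N$, and a subscript $A\subset V$ denotes restriction to $A\times\mathbb N$. We write $U_{B|A}$ for the conditional covariance of $z_B$ given $z_A$ when $z\sim N(0,U)$.

The prior $\mathrm{HIWP}_G(\delta,U)$ is the Markov combination of the laws $\mathrm{IWP}(\delta,U_C)$. It is therefore the unique hyper Markov law with these clique marginals. Given clique blocks $Q_C$, the Markov combination of the laws $N(0,Q_C)$ is a centered Gaussian law. We call its kernel the *Markov completion* and denote it by $Q$. The model is
$$c_1,\dots,c_n\mid Q\ \overset{iid}{\sim}\ N(0,Q),\qquad Q\mid G\sim\mathrm{HIWP}_G(\delta,U),\qquad G\sim\Pi .\tag{1}$$
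Let $X$ be the array with rows $c_i$, so that $X^TX=\sum_ic_i\otimes c_i$. Let $m_G$ be the law of $X$ given $G$.

*Theorem 1.* Let $G$ be decomposable, let $\delta>0$ be real, and let $U$ be any trace class kernel. In model (1), conditionally on $G$:

(i) $Q$ is trace class almost surely;

(ii) the posterior law of $Q$ is $\mathrm{HIWP}_G(\delta+n,\,U+X^TX)$;

(iii) $m_G$ is the Markov combination of the laws $\mathrm{MT}_n(\delta,U_C)$, and so is Markov over $G$.

Neither hypothesis on $(\delta,U)$ can be weakened. The inverse-Wishart density is not integrable for $\delta\le0$. By Lemma 1(c), a scale of infinite trace does not produce square integrable functions.

### 2.3 The Strong Hyper Markov Property

The strong hyper Markov property asks that the conditional distribution of $c_B$ given $c_A$ be independent of $Q_A$. In infinite dimensions this distribution is defined only up to null sets that depend on $Q_A$. We therefore allow any jointly measurable choice of versions, including a randomized one.

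*Definition 1.* A law for $Q$ is *strong hyper Markov* over $G$ if the following holds for each decomposition $(A,B)$. One can realize $Q$ together with a random element $\omega$ independent of $Q_A$, and find a jointly measurable transition probability $\kappa(\omega,x_A;dx_B)$, such that almost surely $\kappa(\omega,\cdot\,;\cdot)$ is a conditional distribution of $c_B$ given $c_A$ under $N(0,Q)$.

For nonsingular Gaussian vectors this is the usual notion, with $\omega$ consisting of the regression matrix and the conditional covariance.

*Theorem 2.* Under the assumptions of Theorem 1, $\mathrm{HIWP}_G(\delta,U)$ is strong hyper Markov if and only if, for every clique $C$ and every $A\subset C$,
$$\operatorname{rank}U_A<\infty\qquad\text{or}\qquad U_{C|A}=0.\tag{2}$$

Proposition 2 of ZSD is the case in which all ranks are finite. At the other extreme, if $U$ is block diagonal with blocks of infinite rank, the property fails as soon as $G$ has an edge. The obstruction lies in the regression function, since the conditional covariance is zero by Lemma 1(d). Theorem 1 shows that the posterior still updates clique by clique in this case.

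## 3. Exact Posterior Inference

Throughout this section, $\Pi$ gives positive mass to every decomposable graph.

### 3.1 The Graph Posterior under the HIWP Prior

Let $U^G$ be the Markov completion of the clique blocks of $U$.

*Theorem 3.* In the setting of Theorem 1, suppose that $U_j$ has infinite rank for every $j\in V$.

(i) Under $\mathrm{HIWP}_G(\delta,U)$, the kernel $Q$ is block diagonal over the connected components $K$ of $G$, and the blocks are independent with $Q_K\sim\mathrm{IWP}(\delta,U^G_K)$. For almost every $Q$, the function at any one node determines all functions in its component.

(ii) The laws $m_G$ and $m_{G'}$ are equivalent if $G$ and $G'$ have the same components and $N(0,U^G)$ is equivalent to $N(0,U^{G'})$. Otherwise they are mutually singular. In the first case the exact Bayes factor is
$$\frac{dm_G}{dm_{G'}}(X)=\prod_{i=1}^n\frac{dN(0,U^G)}{dN(0,U^{G'})}(z_i),$$
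where $z_i$ is the $i$th row of the array with blocks $Z_j=\psi_j(X_j)^{-1/2}X_j$.

(iii) If $U$ is block diagonal over the nodes, then for every $n\ge1$ the posterior of $G$ is $\Pi$ conditioned on the event that the components of $G$ are the level sets of $j\mapsto\psi_j(X_j)$.

Thus, with a block diagonal scale, a path and the complete graph define the same prior, and no sample size distinguishes them.

### 3.2 Limits of Truncated Models

Let $G^{(M)}$ be the graph on $V\times\{1,\dots,M\}$ in which two distinct vertices $(i,k)$ and $(j,l)$ are adjacent when $i=j$ or when $i$ and $j$ are adjacent in $G$. Let $U^{(M)}$ be the corresponding submatrix of $U$. The *truncated model* gives the precision matrix $\Omega$ of these coefficients a density proportional to
$$\det(\Omega)^{(\delta-2)/2}\exp\{-\operatorname{tr}(\Omega U^{(M)})/2\}\tag{3}$$
on the positive definite matrices that vanish at the non-edges of $G^{(M)}$.

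For decomposable $G$ this is the model that ZSD fit. By Theorem 3 it is generally not a projection of (1). For $\delta>2$, density (3) is proper on every graph (Roverato 2002; Atay-Kayis and Massam 2005).

*Proposition 1.* Let $\delta>2$, let $U$ be diagonal with positive summable entries, and let $M\to\infty$.

(i) For every undirected graph $G$, the finite-dimensional distributions of $\Omega^{-1}$ converge to those of a block diagonal kernel with independent blocks $\mathrm{IWP}(\delta,U_K)$, one for each component $K$.

(ii) Fix $n$, and let the $c_i$ be sampled from any law $P_0$ that is absolutely continuous with respect to $N(0,U)$. The vector of truncated posterior probabilities of the decomposable graphs converges in distribution. The limit law does not depend on $P_0$, and the limiting vector gives mass one to connected graphs.

Part (i) shows that the degeneracy extends to non-decomposable graphs. Part (ii) shows that it also occurs for data not drawn from the prior. There, $P_0$ can be Gaussian with any conditional independence graph, since it suffices to alter the joint law of the first coefficients.

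### 3.3 A Graded Prior with a Consistent Exact Posterior

The degeneracy arises because infinitely many coefficients share one matrix $\Psi$. We remove it by splitting the coefficients into independent bands.

Fix $M\ge1$, and let band $k$ consist of the $pM$ coefficients $c_{jl}$ with $(k-1)M<l\le kM$. Choose positive definite diagonal matrices $\Lambda_k$ with $\sum_k\operatorname{tr}\Lambda_k<\infty$, and numbers $0<\delta_1\le\delta_2\le\cdots\to\infty$. The *graded prior* is
$$Q=\bigoplus_{k\ge1}\Sigma_k,\qquad \Sigma_k\sim\mathrm{HIW}_{G^{(M)}}(\delta_k,\delta_k\Lambda_k)\ \text{ independently}.\tag{4}$$
Its first band is the truncated model. For $M=1$, independence across bands is the structure used by Zapata et al. (2022) and Zhang et al. (2021). We study the posterior under the following condition on the sampling law $P_0$.

*Condition 1.* The bands are independent $N(0,\Sigma_k^0)$ vectors with $\Sigma^0_k$ positive definite. The operator norms $\varepsilon_k=\|\Lambda_k^{-1/2}\Sigma_k^0\Lambda_k^{-1/2}-I\|$ satisfy $\sum_k\varepsilon_k^4<\infty$ and $\delta_k\varepsilon_k^4\to0$.

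Because the bands are independent, the conditional independence graph $G_0$ of the functions joins $i$ and $j$ exactly when some $(\Sigma_k^0)^{-1}$ has a nonzero $(i,j)$ block.

*Proposition 2.* The graded prior is strong hyper Markov over $G$. Its draws are almost surely trace class, of infinite rank at every node, and have graph exactly $G$. In the posterior the $\Sigma_k$ are independent $\mathrm{HIW}_{G^{(M)}}(\delta_k+n,\delta_k\Lambda_k+W_k)$, where $W_k$ is the block of $X^TX$ for band $k$. If $\sum_k\delta_k^{-2}<\infty$, almost every draw satisfies Condition 1.

Let $m_{G,k}$ be the closed-form HIW marginal density of the data in band $k$. Define
$$B_n(G,G')=\prod_{k=1}^\infty\frac{m_{G,k}}{m_{G',k}},\qquad \Pi(G\mid X)=\frac{\Pi(G)}{\sum_{G'}\Pi(G')B_n(G',G)}.\tag{5}$$
Let $\mathcal G_0$ be the set of decomposable supergraphs of $G_0$ with the fewest edges. If $G_0$ is decomposable, then $\mathcal G_0=\{G_0\}$.

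*Theorem 4.* Let $p\ge2$.

(i) Suppose $\sum_k\delta_k^{-2}<\infty$. Under every $P_0$ satisfying Condition 1, the products in (5) converge almost surely to limits in $(0,\infty)$. Formula (5) is a version of the exact posterior under (4). If instead $\sum_k\delta_k^{-2}=\infty$, $\Sigma_k^0=\Lambda_k$ for all $k$, and $G\ne G'$, then almost surely the product has no limit in $(0,\infty)$.

(ii) Suppose $\sum_k\delta_k^{-2}<\infty$. Then $\Pi(\mathcal G_0\mid X)\to1$ in probability as $n\to\infty$, for every $P_0$ satisfying Condition 1, if and only if $\delta_k/k\to\infty$.

The prior does not depend on $n$. For example, $\delta_k=k\log(k+1)$ gives consistency whenever $\varepsilon_k=O(k^{-a})$ with $a>1/4$. This allows cross-correlations that are not square summable, which the Hilbert–Schmidt assumption of Waghmare et al. (2023) excludes.

## 4. Discussion

The finite-rank assumption of ZSD plays different roles in their two results. It can be deleted from the conjugacy theorem, while for the strong hyper Markov property it can be weakened only to (2). The exact HIWP posterior can be computed, but with a block diagonal scale and infinite rank at every node it says nothing about edges within a component. This does not invalidate an analysis at a fixed truncation level, which is a legitimate finite-dimensional model. It does show that raising the level at a fixed sample size can erase the information about the graph.

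Theorem 4 has limitations that Theorems 1–3 do not share. It assumes independent bands in a known basis, and the $\Lambda_k$ must match the true variances asymptotically. It also keeps $p$ fixed. The frequentist theory of Waghmare et al. (2023) needs none of these restrictions. We do not know whether a conjugate prior that is fixed in advance can select the graph consistently without band structure. Noisy or discretely observed curves are not treated here.

## Appendix: Proofs

### A. Definitions

Arrays carry the product $\sigma$-algebra, so their state spaces are standard Borel. We use the usual rules of conditional independence. In particular, *contraction* states that $\xi\perp\eta\mid\zeta$ and $\xi\perp\eta'\mid(\eta,\zeta)$ together imply $\xi\perp(\eta,\eta')\mid\zeta$.

(I) *Regression maps.* Let $z\sim N(0,U)$, and let finite sets $F$ increase to $J$ along a fixed sequence. Define $\mu_\alpha(x_J)=\lim U_{\alpha F}U_F^{+}x_F$ where the limit exists, and zero elsewhere; here $+$ denotes the pseudoinverse. By martingale convergence, $\mu_\alpha(z_J)=E(z_\alpha\mid z_J)$ almost surely. The convergence set is a linear space on which $\mu_\alpha$ is linear. Applying $\mu_\alpha$ row by row to $X=\Psi^{1/2}Z$ therefore gives
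$$X_\alpha-\mu_\alpha(X_J)=\sqrt v\,\Psi^{1/2}\xi,\tag{6}$$
where $v=\operatorname{var}(z_\alpha\mid z_J)$ and $\xi\sim N(0,I_n)$ is independent of $(\Psi,Z_J)$.

(II) *Completion.* For an index $\alpha$ in $C_i\setminus S_i$ and an index $\beta$ in $H_{i-1}$, the completion satisfies $Q_{\alpha\beta}=\lim Q_{\alpha F}Q_F^+Q_{F\beta}$ as $F\uparrow S_i\times\mathbb N$. By recursion, it is a Borel function of the clique blocks.

(III) *Identification.* Almost surely $n^{-1}X^TX\to Q$ entrywise. Hence the marginal laws of $X$ for all $n$ determine the law of $Q$.

### B. Proof of Lemma 1

Part (a) is (W4) applied to finite sets of columns.

For (b), take finite sets $F\subset F'$. By (W3) and (W1), the law of $Q_F$ given $X_{F'}$ is $\mathrm{IW}(\delta+n,U_F+X_F^TX_F)$. This does not depend on $F'$, so by martingale convergence it is also the law given $X$.

For (c), let $x\sim N(0,Q)$ for a fixed kernel $Q$. Then $E\|x\|^2=\operatorname{tr}Q$ and
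$$Ee^{-\|x\|^2/2}=\lim_F\det(I+Q_F)^{-1/2}\le(1+\operatorname{tr}Q)^{-1/2}.$$
So $\|x\|$ is almost surely finite if the trace is finite, and almost surely infinite otherwise. By (a) with $n=1$, a draw from the marginal law is a positive random multiple of an $N(0,U)$ sequence. Applying the dichotomy to both $U$ and $Q$ proves (c).

The first claim of (d) is the strong law of large numbers, since the vectors $Z_Ja_l$ are independent $N(0,I_n)$. For the second, (W1) and (W2) show that the conditional variance of $x_\alpha$ given $a_1^Tx_J,\dots,a_M^Tx_J$ has the law of $v_M/\chi^2_{\delta+M}$, with $v_M\le U_{\alpha\alpha}$. This tends to zero in probability, and it bounds the conditional variance given $x_J$. $\square$

### C. Proof of Theorem 1

Part (i) follows from Lemma 1(c) at each node. We prove (ii) and (iii) by induction on the number $m$ of cliques. The case $m=1$ is Lemma 1.

For $m>1$, write $C=C_m$, $S=S_m$ and $H=H_{m-1}$, and set
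$$\eta=(Q_{C_1},\dots,Q_{C_{m-1}}),\qquad\theta=Q_C,\qquad\sigma=Q_S.$$
The block $\sigma$ is a function of $\eta$ and also a function of $\theta$. The pair $(\eta,X_H)$ follows the model on $G_H$, and $(\theta,X_C)$ follows the model of Lemma 1.

The prior gives $\theta\perp\eta\mid\sigma$, and the sampling model gives $\theta\perp X_H\mid\eta$. By contraction, $\theta\perp(\eta,X_H)\mid\sigma$. Since $X_S$ is a function of $X_H$,
$$\theta\perp(\eta,X_H)\mid(\sigma,X_S).$$
The sampling model also gives $X_C\perp\eta\mid(\theta,X_S)$ and $X_C\perp X_H\mid(\eta,\theta,X_S)$. Hence $X_C\perp(\eta,X_H)\mid(\theta,X_S)$. One more contraction yields
$$(\theta,X_C)\perp(\eta,X_H)\mid(\sigma,X_S).\tag{7}$$
Lemma 1(b) gives $X_C\perp\sigma\mid X_S$. Contracting this with (7), we obtain
$$X_C\perp(\eta,X_H)\mid X_S.\tag{8}$$

In particular, $X_C\perp X_H\mid X_S$. With Lemma 1(a) and the induction hypothesis, this proves (iii).

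By (8), the law of $\eta$ given $X$ equals its law given $X_H$. By induction, this is $\mathrm{HIWP}_{G_H}(\delta+n,U_H+X_H^TX_H)$. By (7), the law of $\theta$ given $(\eta,X)$ equals its law given $(\sigma,X_C)$. By Lemma 1(b), the latter is the conditional law of $\theta$ given $\sigma$ under $\mathrm{IWP}(\delta+n,U_C+X_C^TX_C)$. These two laws define the Markov combination in (ii). $\square$

### D. Proof of Theorem 2

*Sufficiency.* Assume (2). We first treat a complete set $D$ and a subset $R\subset D$. We generate $Q_D$ from $Q_R$ and an independent element $\omega$, in such a way that the conditional distribution of $c_D$ given $c_R$ depends on $\omega$ alone. By (2), one of two cases applies.

Suppose $r=\operatorname{rank}U_R<\infty$. Choose $r$ finite linear combinations $y(z_R)$ that are independent standard normal under $N(0,U)$. Then $E(z_D\mid z_R)=Py(z_R)$ for an array $P$ with $r$ columns, and $U_D=PP^T+U_{D|R}$. Let $\Sigma\sim\mathrm{IW}(\delta,I_r)$ be the covariance of $y$ under $N(0,Q_R)$.

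Independently of $Q_R$, draw $\Gamma\sim\mathrm{IWP}(\delta+r,U_{D|R})$ and an array $P'$ whose $r$ columns are independent $N(0,\Gamma)$ given $\Gamma$. Put
$$Q_D=(P+P')\Sigma(P+P')^T+\Gamma .$$
For a finite index set $F$, write the corresponding block of $U_{D|R}$ as $LL^T$. Applying (W2), and then (W1) with the matrix $[P_F\ \ L]$, shows that $Q_F\sim\mathrm{IW}(\delta,U_F)$. Thus $Q_D\sim\mathrm{IWP}(\delta,U_D)$. The rows of $P'$ and $\Gamma$ indexed by $R$ vanish, so the $R$ block is $P_R\Sigma P_R^T$, which equals $Q_R$ almost surely. The conditional distribution is $N((P+P')y(x_R),\Gamma)$, and we take $\omega=(P',\Gamma)$.

Suppose instead that $U_{D|R}=0$. By (6) with $n=1$, we have $c_\alpha=\mu_\alpha(c_R)$ for every index $\alpha$ in $D$, almost surely under the marginal law. The same therefore holds under $N(0,Q_D)$ for almost every $Q_D$. The conditional distribution is a point mass given by a fixed map, $Q_D$ is a function of $Q_R$, and $\omega$ can be constant.

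Now let $(A,B)$ be a decomposition. Choose a perfect sequence $D_1,\dots,D_l$ of the cliques of $G_B$ with $A\cap B\subset D_1$. Let $R_1=A\cap B$, and let $R_2,\dots,R_l$ be the separators. By the properties of Markov combinations, we can generate $Q$ by drawing $Q_A$ and then each $Q_{D_i}$ given $Q_{R_i}$. Do this with independent elements $\omega_i$ as above. Under $N(0,Q)$, the law of $c_B$ given $c_A$ is obtained by successively drawing $c_{D_i}$ given $c_{R_i}$. It therefore depends only on $(\omega_1,\dots,\omega_l)$, which is independent of $Q_A$.

*Necessity.* Suppose $A\subset C$, $\operatorname{rank}U_A=\infty$, and some index $\alpha$ in $C$ has $v=(U_{C|A})_{\alpha\alpha}>0$. Assume that $\omega$ and $\kappa$ exist for the decomposition $(A,V)$. Define
$$g(\omega,x_A)=\int\operatorname{sign}\{y_\alpha-\mu_\alpha(x_A)\}\,\kappa(\omega,x_A;dy).$$
Being jointly measurable, $g$ involves only a countably generated $\sigma$-algebra in the variable $\omega$. So $\Phi(x_A)=g(\cdot,x_A)$ takes values in the unit ball of a separable space $\mathcal H=L^2(\text{law of }\omega)$. It is weakly measurable by Fubini's theorem, and hence Borel.

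Given $(Q,\omega)$, draw $x$ and $x'$ independently from $N(0,Q)$. Put $e=x_\alpha-\mu_\alpha(x_A)$, and define $e'$ likewise. Since $\omega$ is independent of $Q_A$, it is independent of $(x_A,x_A')$. Conditioning first on $(Q,\omega,x_A,x_A')$, we get
$$E(\operatorname{sign}e\,\operatorname{sign}e'\mid x_A,x_A')=\langle\Phi(x_A),\Phi(x_A')\rangle .$$
On the other hand, apply Lemma 1(a), Lemma 1(d) and (6) on $C$ with $n=2$. Given $(x_A,x_A')$, the pair $(e,e')$ is $N(0,v\Psi)$. Let $\rho$ be the correlation of $\Psi$. The formula for Gaussian quadrant probabilities gives
$$\langle\Phi(x_A),\Phi(x_A')\rangle=\tfrac2\pi\arcsin\rho\quad\text{almost surely}.$$

Put $s=\Psi_{11}^{1/2}$ and $s'=\Psi_{22}^{1/2}$. Given $\Psi$, the pair $(x_A,x_A')$ has the law of $(sz,s'z_\rho)$, where $z,z'$ are independent $N(0,U_A)$ and $z_\rho=\rho z+\sqrt{1-\rho^2}\,z'$. The triple $(s,s',\rho)$ has a positive density on $(0,\infty)^2\times(-1,1)$. By Fubini's theorem we can fix $s$ and $s'$ so that $F(z)=\Phi(sz)$ and $F'(z)=\Phi(s'z)$ satisfy, for almost every $\rho$,
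$$\langle F(z),F'(z_\rho)\rangle=\tfrac2\pi\arcsin\rho\quad\text{almost surely}.\tag{9}$$

As $\rho\to0$, we have $E\|F'(z_\rho)-F'(z')\|\to0$. Indeed, this holds for bounded continuous maps, such maps are dense in $L^1(N(0,U_A);\mathcal H)$, and every $z_\rho$ has law $N(0,U_A)$. Letting $\rho\to0$ through values for which (9) holds gives $\langle F(z),F'(z')\rangle=0$ almost surely.

Because $z$ and $z'$ are independent, the supports of the laws of $F(z)$ and $F'(z')$ must be orthogonal subsets of $\mathcal H$. For every $\rho$, the elements $F(z)$ and $F'(z_\rho)$ lie in these supports almost surely. So the left side of (9) is zero, a contradiction for $\rho\neq0$. $\square$

### E. Proof of Theorem 3

(i) Markov combinations are independent across components, so assume that $G$ is connected. Every separator is then nonempty, and every $U_{S_i}$ has infinite rank.

Let $Y=\Psi^{1/2}Z\sim\mathrm{MT}_n(\delta,U^G)$. Its clique marginals are $\mathrm{MT}_n(\delta,U_C)$. Since $Z$ is Markov over $G$,
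$$Y_{C_i}\perp Y_{H_{i-1}}\mid(Y_{S_i},\Psi).$$
By Lemma 1(d), $\Psi$ is almost surely a function of $Y_{S_i}$, so it can be dropped from the conditioning. Theorem 1(iii) now gives $Y\sim m_G$. This holds for every $n$, so Lemma 1(a) and A(III) show that $Q\sim\mathrm{IWP}(\delta,U^G)$. The last assertion is Lemma 1(d).

(ii) By (i), under $m_G$ we have $X_K=\Psi_K^{1/2}Z_K$. Here the $\Psi_K$ are independent $\mathrm{IW}(\delta,I_n)$, and $Z$ is independent of them with independent $N(0,U^G)$ rows.

The maps $\psi_j$ do not depend on $G$, and $\psi_j(X_j)=\Psi_K$ for $j\in K$. The matrices $\Psi_K$ are almost surely distinct. Hence $X$ determines the partition into components, and different partitions give singular laws.

For a fixed partition, the map $X\mapsto((\Psi_K)_K,Z)$ does not otherwise depend on $G$ and has a measurable inverse. It carries $m_G$ to the product of the inverse-Wishart laws with $N(0,U^G)^{\otimes n}$. Two Gaussian laws are either equivalent or singular by the Feldman–Hájek theorem (Bogachev 1998, Section 2.7). This gives both the dichotomy and the formula.

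(iii) Here $U^G=U$ for all $G$. So $m_G$ depends only on the partition, which $X$ determines. $\square$

### F. Proof of Proposition 1

Rescale the coordinates so that $U^{(M)}=I$. In this proof $X_j$ is the $n\times M$ matrix of retained coefficients at node $j$.

(i) Density (3) factorizes over components, so assume that $G$ is connected. Let $C$ be a complete set of $G^{(M)}$ with complement $R$. Replacing $\Omega_C$ by $\Omega_C-\Omega_{CR}\Omega_R^{-1}\Omega_{RC}$ is a translation in free variables, and it factorizes both the density and its domain. This gives the known fact that $(\Omega^{-1})_C\sim\mathrm{IW}(\delta,I)$ (Roverato 2002). In particular, the diagonal entries of $\Omega^{-1}$, and hence all its entries, are tight in $M$.

Let $X$ follow the marginal law of the truncated model. For each edge $\{i,j\}$, (W4) shows that $M^{-1}(X_iX_i^T-X_jX_j^T)\to0$ in probability. It also shows that each $M^{-1}X_jX_j^T$ converges in law to $\mathrm{IW}(\delta,I_n)$. By connectedness, these $p$ matrices converge jointly to $(\Psi,\dots,\Psi)$.

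Density (3) is invariant under separate orthogonal changes of basis at the nodes. So for $M\ge n$, $X$ has the same law as
$$\big((X_jX_j^T)^{1/2}(Z_jZ_j^T)^{-1/2}Z_j\big)_{j\in V},$$
where the $Z_j$ are independent standard Gaussian $n\times M$ matrices, independent of $X$. Since $M^{-1}Z_jZ_j^T\to I_n$, any fixed finite set of columns converges in law to the corresponding columns of $\Psi^{1/2}Z$. Every subsequential limit of $\Omega^{-1}$ thus has marginal data law $\mathrm{MT}_n(\delta,I)$ for all $n$. By A(III), the limit is $\mathrm{IWP}(\delta,I)$.

(ii) Under $N(0,U)$, the matrices $E_j=M^{-1/2}(X_jX_j^T-MI_n)$ converge jointly to independent Gaussian symmetric matrices. The limit is the same under $P_0$. Indeed, the likelihood ratio is an $L^1$ limit of densities depending on finitely many columns, and finitely many columns do not affect the limit.

For nonempty $A\subset V$, put $d=M|A|$, $\nu=\delta+n-1$ and $E_A=|A|^{-1/2}\sum_{j\in A}E_j$. The matrix-$t$ density at $X_A$ is
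$$\pi^{-nd/2}\,\frac{\Gamma_n((\nu+d)/2)}{\Gamma_n(\nu/2)}\det\{(d+1)I_n+\sqrt d\,E_A\}^{-(\nu+d)/2}.$$
The standard Gaussian density there is $(2\pi)^{-nd/2}\exp\{-(nd+\sqrt d\operatorname{tr}E_A)/2\}$. By Stirling's formula and a second-order expansion of the log determinant, their ratio is
$$c_{n,\delta}\,M^{-n(n+1)/4}\,w_A\{1+o_P(1)\},\qquad w_A=|A|^{-n(n+1)/4}e^{\operatorname{tr}(E_A^2)/4},$$
for a constant $c_{n,\delta}>0$.

In the ratio of clique terms to separator terms, the Gaussian densities combine into a factor that does not depend on $G$. The number of cliques minus the number of nonempty separators equals the number of components. So disconnected graphs receive vanishing posterior mass. Connected graphs have limiting weights proportional to $\Pi(G)\prod_Cw_C/\prod_Sw_S$, evaluated at the Gaussian limit of $(E_j)$. $\square$

### G. Proof of Proposition 2

Each band carries a finite-rank HIWP. Apply Theorems 1 and 2 band by band, and take products over the independent bands. This gives the posterior and the strong hyper Markov property.

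For $\delta_k>2$ we have $E\operatorname{tr}\Sigma_k=\delta_k(\delta_k-2)^{-1}\operatorname{tr}\Lambda_k$, so $Q$ is almost surely trace class. Each $\Sigma_k$ is positive definite, and the free entries of $\Sigma_k^{-1}$ have a joint density. This gives the claims about the rank and the graph.

For the last claim, rescale so that $\Lambda_k=I$, and put $e_k=\max_C\|(\Sigma_{k,C})^{-1}-I\|$. Each $\delta_k(\Sigma_{k,C})^{-1}$ is a standard Wishart matrix of fixed size with $\delta_k+O(1)$ degrees of freedom. Its cumulants are linear in the degrees of freedom, so $Ee_k^4=O(\delta_k^{-2})$ and $Ee_k^8=O(\delta_k^{-4})$. Therefore $\sum_k(e_k^4+\delta_k^2e_k^8)<\infty$ almost surely. The finite-dimensional Markov completion is smooth near the identity, so $\|\Sigma_k-I\|=O(e_k)$. Condition 1 follows. $\square$

### H. Lemma 2 and Proof

Here and in Section I we rescale so that $\Lambda_k=I$, which leaves the Bayes factors unchanged. A *triple* $(a,b,S)$ consists of two distinct positions within a band and a set $S$ of $s$ other positions. For a positive definite matrix $F$, let $F_{ab\cdot S}$ denote the partial covariance given $S$, and put
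$$r(F)=\frac{F_{ab\cdot S}}{\sqrt{F_{aa\cdot S}F_{bb\cdot S}}},\qquad \phi(F)=-\tfrac12\log(F_{aa\cdot S}F_{bb\cdot S}).$$
We often suppress the band index $k$, and we write
$$N=\delta+n,\quad t=\frac nN,\quad\Delta=\Sigma^0-I,\quad Y=\frac{W-n\Sigma^0}{N},\quad F=\frac{\delta I+W}{N}=I+t\Delta+Y.$$
Under the complete graph, a set $D$ of $d$ columns has marginal density
$$q_D=\pi^{-nd/2}\,\frac{\delta^{d(\delta+d-1)/2}}{\det(NF_D)^{(N+d-1)/2}}\prod_{l=0}^{d-1}\frac{\Gamma((N+l)/2)}{\Gamma((\delta+l)/2)}.$$
Let $L_k=\log\{q_{S\cup\{a,b\}}\,q_S/(q_{S\cup\{a\}}\,q_{S\cup\{b\}})\}$. Factoring the determinants by Schur complements gives
$$L_k=\gamma(N)-\gamma(\delta)+\tfrac12\log(1-t)+\phi(F)-\tfrac{N+s+1}{2}\log\{1-r(F)^2\},\tag{10}$$
where
$$\gamma(\nu)=\log\Gamma\big(\tfrac{\nu+s+1}2\big)-\log\Gamma\big(\tfrac{\nu+s}2\big)-\tfrac12\log\nu.$$
The expansion of the digamma function gives $\gamma'(\nu)=O(\nu^{-2})$. Hence $\gamma(N)-\gamma(\delta)=O(t/\delta)$. Finally, put
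$$h(t)=-\log(1-t)-t\ \ge\ t^2/2,\qquad \Theta_n=\sum_kh(t_k).$$

*Lemma 2.* Assume $\sum_k\delta_k^{-2}<\infty$ and Condition 1. For each triple and each $n$, the series $L=\sum_kL_k$ converges almost surely. As $n\to\infty$, $\Theta_n\to\infty$, and the following hold.

(a) If $r(\Sigma_k^0)=0$ for all $k$, then $L=-\Theta_n/2+o_P(\Theta_n)$.

(b) Otherwise there is $c>0$ such that $P_0(L\ge cn-\Theta_n)\to1$.

*Proof.* Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$ or $k$. Put $T_n=\sum_kt_k^2$. Both $T_n$ and $\Theta_n$ are finite, and $2\Theta_n\ge T_n\to\infty$. We record two consequences:
$$\sum_kt_k\varepsilon_k^2\lesssim T_n^{1/2},\qquad\sum_kt_k^2w_k=o(T_n)\ \text{ for every fixed sequence }w_k\to0.\tag{11}$$
The first is the Cauchy–Schwarz inequality. The second holds because $t_k\le1$ and $T_n\to\infty$.

*Step 1: fixed bands.* For fixed $k$, we have $F=\Sigma_k^0+O_P(n^{-1/2})$. By (10),
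$$L_k/n\to-\tfrac12\log\{1-r(\Sigma_k^0)^2\}\quad\text{in probability}.\tag{12}$$
If $r(\Sigma_k^0)=0$, then (10) gives the sharper statement $L_k=-h(t_k)/2+O_P(1)$.

*Step 2: a uniform expansion.* Choose $k_0$ such that $\varepsilon_k\le1/4$ for $k>k_0$. In case (b), take it large enough that $r(\Sigma_k^0)\ne0$ for some $k\le k_0$.

The matrix $NY$ is a sum of $n$ independent centered matrices with uniformly bounded moments. So $E\|Y\|^j\lesssim(\sqrt n/N)^j$ for $j\le4$, and $P_0(\|Y_k\|>1/4)\lesssim N_k^{-2}$. The sum $\sum_kN_k^{-2}$ is finite and tends to zero as $n\to\infty$. Thus, for fixed $n$, almost surely $\|Y_k\|\le1/4$ for all large $k$. With probability tending to one as $n\to\infty$, this bound holds for all $k>k_0$.

Consider a band with $\varepsilon\le1/4$ and $\|Y\|\le1/4$. On the compact convex set $\{\|F-I\|\le1/2\}$, the functions $r$ and $\phi$ are smooth and $|r|$ is bounded away from one. Put $\beta=r(I+t\Delta)$. Taylor's theorem gives
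$$\phi(F)=-\tfrac t2(\Delta_{aa}+\Delta_{bb})-\tfrac12(Y_{aa}+Y_{bb})+O(t^2\varepsilon^2+\|Y\|^2),$$
$$r(F)=\beta+Y_{ab}+u,\qquad|u|\lesssim(t\varepsilon+\|Y\|)\|Y\|.$$
The last term of (10) equals
$$\tfrac N2Y_{ab}^2+N\beta Y_{ab}+NuY_{ab}+\tfrac N2(\beta+u)^2$$
plus a nonnegative remainder. That remainder is $O(r^2+Nr^4)$, and hence $O(N\beta^2+\|Y\|^2+N\|Y\|^3)$. The variance of a Wishart entry gives
$$\tfrac N2EY_{ab}^2=\tfrac t2\{\Sigma^0_{aa}\Sigma^0_{bb}+(\Sigma^0_{ab})^2\}=\tfrac t2+\tfrac t2(\Delta_{aa}+\Delta_{bb})+O(t\varepsilon^2).$$
The terms in $\Delta_{aa}+\Delta_{bb}$ cancel when these expressions are inserted in (10). We obtain
$$L_k=-\tfrac12h(t)+\xi_k+N\beta Y_{ab}+R_k,\qquad -c_1\zeta_k\le R_k\le c_1(\zeta_k+N\beta^2),\tag{13}$$
where $c_1$ is a constant and
$$\xi_k=\tfrac N2(Y_{ab}^2-EY_{ab}^2)-\tfrac12(Y_{aa}+Y_{bb}),$$
$$\zeta_k=t/\delta+t\varepsilon^2+\|Y\|^2+N(t\varepsilon+\|Y\|)\|Y\|^2.$$

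The variables $\xi_k$, $N\beta Y_{ab}$ and $\zeta_k$ are defined on the whole sample space and are independent across bands. The first two are centered. The moment bounds on $Y$ and the identity $t/\delta=t^2(1/n+1/\delta)$ give
$$\operatorname{var}\xi_k\lesssim t^2,\qquad\operatorname{var}(N\beta Y_{ab})\lesssim N\beta^2,\qquad E\zeta_k\lesssim t^2(n^{-1/2}+\delta^{-1}+\varepsilon)+t\varepsilon^2.\tag{14}$$

*Step 3: summation over $k>k_0$.* In all cases $|\beta|\lesssim t\varepsilon$, so $N\beta^2\lesssim nt\varepsilon^2$. By (11),
$$\sum_kN_k\beta_k^2\lesssim nT_n^{1/2}.\tag{15}$$
For fixed $n$, the centered terms in (13) therefore have summable variances, and the bounds on $R_k$ have summable expectations. This proves almost sure convergence.

As $n\to\infty$, (11) and (14) give $\sum_k\xi_k=O_P(T_n^{1/2})$ and $\sum_k\zeta_k=o_P(T_n)$.

In case (a), the function $x\mapsto r(I+x\Delta)$ vanishes at $0$ and $1$ and has second derivative $O(\varepsilon^2)$. Hence $|\beta|\lesssim t(1-t)\varepsilon^2$. Since $N(1-t)=\delta$, this gives $N\beta^2\lesssim t^2\delta\varepsilon^4$. By Condition 1 and (11), $\sum_kN_k\beta_k^2=o(T_n)$. So all terms of (13) after the first sum to $o_P(T_n)$. Adding the fixed bands proves (a).

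In case (b), (12) shows that the fixed bands contribute at least $2cn$ with probability tending to one, for some $c>0$. Since $T_n/n^2=\sum_kN_k^{-2}\to0$, (14) and (15) give $\sum_kN_k\beta_kY_{k,ab}=o_P(n)$. By the lower bound in (13), the remaining bands contribute at least $-\Theta_n/2-o_P(\Theta_n)-o_P(n)$. This proves (b). $\square$

### I. Proof of Theorem 4

We reduce Bayes factors to single-edge moves through the complete graph, as Niu et al. (2021) do for random vectors. Two nested decomposable graphs are joined by a chain of decomposable graphs that adds one edge at a time. An added edge $\{a,b\}$ lies in a unique clique $S\cup\{a,b\}$ of the larger graph (Lauritzen 1996, Lemmas 2.19 and 2.21). For the marginals $q_D$ of any positive density, this step multiplies the ratio of clique terms to separator terms by
$$q_{S\cup\{a,b\}}\,q_S/(q_{S\cup\{a\}}\,q_{S\cup\{b\}})$$
(Giudici and Green 1999).

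Let $G_*$ be the complete graph. For each decomposable $G$, fix a chain from $G^{(M)}$ to $G_*^{(M)}$. It has $M^2e(G)$ steps, where $e(G)$ is the number of edges missing from $G$. Then $\log(m_{G_*,k}/m_{G,k})$ is the sum of the $L_k$ over the triples of this chain.

Applying the same identity to the density of $N(0,\Sigma_k^0)$ shows that this law is Markov over $G^{(M)}$ if and only if $r(\Sigma^0_k)=0$ for every triple of the chain. So all the triples fall under Lemma 2(a) exactly when $G\supseteq G_0$.

*Part (i).* If $\sum_k\delta_k^{-2}<\infty$, the products converge by Lemma 2. By Proposition 2, they also converge almost surely under the Bayesian joint law. Under that law, the posterior given the first $k$ bands converges to the posterior given $X$ by martingale convergence. Hence (5) is the exact posterior.

Now suppose that $\sum_k\delta_k^{-2}=\infty$ and $\Sigma_k^0=I$. Write $\log(m_{G,k}/m_{G',k})=\ell(\delta_k,W_k)$, where the $W_k$ are independent and identically distributed. For fixed $n$ and $W$, (10) gives
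$$\delta L_k\to\tfrac12(W_{ab}^2-W_{aa}-W_{bb}+n)\qquad\text{as }\delta\to\infty.$$
So $\delta\,\ell(\delta,W)$ converges to a signed sum of these expressions over the edges in which $G^{(M)}$ and $G'^{(M)}$ differ. This is a nonconstant polynomial in the data, because the monomial $X_{1a}^2X_{1b}^2$ occurs only in the term for $\{a,b\}$.

Let $W_k'$ be independent copies of the $W_k$. By Fatou's lemma,
$$\liminf_k\ \delta_k^2\,E\min\big[1,\{\ell(\delta_k,W_k)-\ell(\delta_k,W_k')\}^2\big]>0.$$
By the three-series theorem, the symmetrized series does not converge almost surely. By the zero–one law, $\sum_k\ell(\delta_k,W_k)$ therefore converges with probability zero.

*Part (ii), sufficiency.* We have $h(t_k)=\tilde h(\delta_k/n)$, where $\tilde h(x)=\log(1+1/x)-1/(1+x)$. This function is positive and decreasing. It is the derivative of $x\log(1+1/x)$, so its integral over $(0,\infty)$ is one.

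Suppose $\delta_k/k\to\infty$. For any $\lambda>0$ we have $\delta_k\ge\lambda k$ for all but finitely many $k$, and so
$$\Theta_n\le O(\log n)+\sum_k\tilde h(\lambda k/n)\le O(\log n)+n/\lambda.$$
Hence $\Theta_n=o(n)$. If $G\supseteq G_0$, Lemma 2(a) gives
$$\log B_n(G,G_*)=\tfrac12M^2e(G)\Theta_n+o_P(\Theta_n).$$
If $G\not\supseteq G_0$, at least one triple falls under Lemma 2(b). Then $\log B_n(G,G_*)\le-c'n$ with probability tending to one, for some $c'>0$. There are finitely many graphs and $\Theta_n\to\infty$. So the posterior concentrates on the decomposable supergraphs of $G_0$ that maximize $e(G)$, which form $\mathcal G_0$.

*Part (ii), necessity.* Suppose that $\delta_n\le\lambda n$ for some $\lambda$ and infinitely many $n$. By monotonicity, $\Theta_n\ge n\tilde h(\lambda)$ along these sample sizes. Choose $\rho\in(0,1)$ with $-\log(1-\rho^2)<\tilde h(\lambda)$.

Let $\Sigma_k^0=I$ for $k\ge2$. Let $\Sigma_1^0$ differ from $I$ only by a correlation $\rho$ between the first coefficients of nodes 1 and 2. Condition 1 holds, and $G_0$ has a single edge.

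Let $G_\varnothing$ be the empty graph, and use a chain of $M^2$ steps from $G_\varnothing^{(M)}$ to $G_0^{(M)}$. In band 1, one triple has partial correlation $\rho$ and the others have zero, so (12) gives the contribution of that band. The other bands have the same law as when every $\Sigma_k^0$ equals $I$. Lemma 2(a) therefore gives their contribution, up to a term $O_P(\log n)$ from band 1. Together,
$$\log B_n(G_0,G_\varnothing)=-\tfrac n2\log(1-\rho^2)-\tfrac12M^2\Theta_n+o_P(n+\Theta_n).$$
This tends to $-\infty$ in probability along the chosen sample sizes. Hence $\Pi(G_0\mid X)\to0$ along them. $\square$
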